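# The exact exponents of MDL prediction error on random sequences

Claude

*Autonomous unpublished manuscript*

## Motivation

A guarantee on average says little to someone who has only one data sequence.

Solomonoff's predictor has expected total squared error $O(K(P))$ for a computable source $P$. Yet its forecasts fail to converge on some Martin-Löf random sequence of coin tosses (Hutter–Muchnik, 2007; Lattimore–Hutter, 2015).

Milovanov showed that prediction by minimum description length (MDL) has finite total error on every Martin-Löf random sequence. His bounds on that error are exponential.

## Challenge

1. How large can the error of MDL be on a single random sequence?
2. How does the answer depend on the complexity penalty?

Both questions come from Milovanov's talk [1]. We lower the known exponents, and prove that no bound valid for all optimal machines can lower either of them further.

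## Measures, deficiency and the MDL forecast

Logarithms are binary, $x\preceq y$ means that $x$ is a prefix of $y$, and $\lambda$ is the fair-coin measure.

Let $U$ be an optimal prefix machine. A program $p$ **computes** a measure $Q$ if $U(p)$ is the index of an algorithm that approximates every $Q(x)$ to any requested precision. The least length of such a program is $K(Q)$.

Fix a universal lower semicomputable semimeasure $M$. For a computable measure $P$ and a sequence $\omega$, write

$$k=K(P),\qquad D=D(\omega\mid P)=\max\Big\{0,\ \sup_{x\prec\omega}\log\frac{M(x)}{P(x)}\Big\}.$$

The sequence is Martin-Löf random for $P$ exactly when $D<\infty$.

Fix a computable real $\alpha\ge1$. After seeing $x$, MDL selects a computable measure $Q_x$ minimizing $\alpha K(Q)-\log Q(x)$, with ties broken arbitrarily. Its total error is

$$L_\alpha(\omega,P)=\sum_{x\prec\omega}\big(Q_x(1\mid x)-P(1\mid x)\big)^2 .$$

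Implicit constants may depend on $\alpha$, $U$ and $M$, but not on $P$ or $\omega$.

## What is already known

**Theorem 1 (Poland–Hutter [3] for $\alpha=1$; Li–Mao–Teng–Yang [4] for $\alpha\ge1$).** $\mathbb E_PL_\alpha=O(2^k)$.

**Theorem 2 (Milovanov [1, Theorems 5 and 6], [2, Theorem 7]).** On every $P$-random sequence, $L_\alpha$ is finite. Moreover,

$$L_1=O\big(2^{2k+D}\big),\qquad L_3=O\big((k+D)\,2^{(3k+D)/2}\big).$$

For general $\alpha>1$, the argument of [2] gives the exponent $(\alpha k+D)/(\alpha-1)$.

The examples in [3, 4] that match the expected-error bounds use specially chosen finite classes. They do not transfer to the class of all computable measures, where one simple competitor may defeat the whole example. The paper [2] leaves open whether exponentially many models can be selected along a random sequence.

## The exponents can be determined exactly

**Theorem 3.** On every optimal machine, for every computable $P$ and every $P$-random $\omega$,

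$$L_\alpha(\omega,P)=O\big((k+D)^2\,2^{k+D/\alpha}\big)\quad(\alpha>1),$$

$$L_1(\omega,P)=O\big((k+D)^9\,2^{k+D/2}\big).$$

Up to a polynomial factor, the second bound is the square root of the bound in Theorem 2.

Put $\beta=1/\alpha$ for $\alpha>1$, and $\beta=1/2$ for $\alpha=1$.

**Theorem 4.** For each $\alpha\ge1$ there is an optimal machine on which the following hold for all large $n$.

1. Some computable $P$ and some $\omega$ satisfy $K(P)\le n+O(\log n)$, $D(\omega\mid P)\le3$ and $L_\alpha(\omega,P)=\Omega(2^n/n^2)$.
2. Some $\omega$ satisfies $D(\omega\mid\lambda)\le n/\beta+O(\log n)$ and $L_\alpha(\omega,\lambda)=\Omega(2^n/n^2)$.

Thus, for $a,b\ge0$, a bound $L_\alpha\le\operatorname{poly}(k+D)\,2^{ak+bD}$ holds on all optimal machines **if and only if $a\ge1$ and $b\ge\beta$**. In particular, the polynomial bound on individual sequences asked for in [1] is false in general.

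The dependence on the penalty is not monotone. Ordinary MDL has the same exponents as $\alpha=2$. Its worst case in $D$ is exponentially better than that of any $1<\alpha<2$, and exponentially worse than that of any $\alpha>2$.

## Working with programs that may never answer

Call $p\in\operatorname{dom}U$ **total** if it computes a measure.

For any $p\in\operatorname{dom}U$, run the algorithm $U(p)$ on all inputs. Each answer is a closed constraint on an unknown measure $Q$. Accept it unless it contradicts the constraints accepted earlier, which is a finite linear feasibility test. By compactness, the set $\mathcal M_p$ of measures satisfying all accepted constraints is nonempty.

A strict inequality in finitely many values of $Q$ is **verified** for $p$ once we deduce it from the accepted constraints. It then holds throughout $\mathcal M_p$. For total $p$, every true inequality of this kind is eventually verified.

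The functions $\nu_p(x)=\min_{Q\in\mathcal M_p}Q(x)$ are uniformly lower semicomputable semimeasures. Hence

$$\sum_p2^{-|p|}\nu_p(x)=O(M(x)).\tag{1}$$

To **compare** $Q(x)$ with a computable $a>0$, wait until $Q(x)>a/2$ or $Q(x)<a$ is verified. We call $p$ **high** or **low** at $x$, according to which happens first.

To **mark against** a function $a(x)$, perform these comparisons from the root downward, at strings with $a(x)>0$. If $p$ is high at $x$, put a mark on $x$ and skip its extensions. If it is low, continue to both children. This has two consequences.

- The marks of $p$ form an antichain, and each satisfies $\nu_p(x)>a(x)/2$.
- If $p$ computes $Q$, $a$ is positive on all prefixes of $x$, and $Q(x)\ge a(x)$, then $p$ marks a prefix of $x$.

## Proof for $\alpha>1$: error per model, then number of models

We follow the two-step plan of [1, 2]. Both steps are stated for all $\alpha\ge1$, since we reuse them at $\alpha=1$.

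Fix $P$ and $\omega$. After increasing $D$ by at most a constant, assume that $D$ is an integer upper bound for the deficiency and that $d=k+D$ is sufficiently large. Call a set **simple** if a fixed algorithm enumerates it from a shortest program for $P$ and $O(\log d)$ further bits.

**Lemma 1.** The sequence $\omega$ lies in no simple open set $E$ with $P(E)\le2^{-2d}$.

*Proof.* The function $x\mapsto2^{2d}P(E\cap[x])$ is a lower semicomputable semimeasure of complexity at most $k+O(\log d)$. So it is at most $2^kd^{O(1)}M(x)$. A prefix $x$ of $\omega$ with $[x]\subseteq E$ would give $2^{2d}\le2^dd^{O(1)}$. ∎

### 1. Each model contributes little error

The next proof uses the Hellinger supermartingale, going back to Vovk [5]. A related thresholded estimate in expectation appears in [4].

**Lemma 2.** The prefixes of $\omega$ at which any one measure is selected contribute $O(d)$ to $L_\alpha$.

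*Proof.* For a program $p$ and a measure $Q$, put $r(x)=2^{\alpha(k-|p|)}Q(x)/P(x)$. Along a $P$-distributed sequence, let $r_n$ be its value at length $n$. Let $T_n$ be the sum of $(Q(1\mid x)-P(1\mid x))^2$ over the prefixes of length less than $n$ with $r(x)>1/2$. Put $T=\lim T_n$.

With $\delta=|Q(1\mid x)-P(1\mid x)|$, we have

$$\sum_b\sqrt{P(b\mid x)Q(b\mid x)}\le\sqrt{1-\delta^2}\le e^{-\delta^2/2}.$$

So $Y_n=\sqrt{r_n}\,e^{T_n/2}$ is a nonnegative supermartingale, as is $r_n$.

Let $\tau$ be the first time with $r_\tau>1/2$. Then $Y_\tau\le\sqrt2\,r_\tau$. If $T>t\ge0$, the first $n$ with $T_{n+1}>t$ satisfies $n\ge\tau$ and $Y_n>e^{(t-1)/2}/\sqrt2$. The maximal inequality, applied from time $\tau$, gives

$$P(T>t)\le2e^{(1-t)/2}\,\mathbb E[r_\tau;\tau<\infty]\le4\cdot2^{\alpha(k-|p|)}e^{-t/2}.$$

Let $E$ be the open set of sequences on which $T>t$ is verified for some $p$ from a finite prefix. Apply the estimate to one member of each $\mathcal M_p$ and sum over $p$. This gives $P(E)\le4\cdot2^{\alpha k}e^{-t/2}$, so Lemma 1 applies for some $t=O(d)$.

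Finally, if $Q$ is selected at $x$ and $p$ is its shortest program, then $r(x)\ge1$. ∎

### 2. Few models are selected

A multiset of marked nodes in a tree with a probability measure $P$ is **$B$-sparse** if

$$\sum_{\text{marks }x\succeq v}P(x)\le B\,P(v)\qquad\text{for every node }v.$$

This is the Carleson condition. The next lemma is a standard form of the John–Nirenberg inequality [6].

**Lemma 3.** For a $B$-sparse family, the number $T$ of marks on a random path satisfies $\mathbb E\,e^{T/(2B)}\le2$.

*Proof.* Let $a_n$ count the marks at depth $n$ on the path. Given the path up to depth $n$, the expectation of $\sum_{n'\ge n}a_{n'}$ is at most $B$. Also

$$T^j\le j!\sum_{n_1\le\dots\le n_j}a_{n_1}\cdots a_{n_j}.$$

Summing successively over $n_j,\dots,n_1$ gives $\mathbb ET^j\le j!\,B^j$. Now sum the exponential series. ∎

Fix a threshold $\theta>0$, and let each program $p$ mark against $\theta\,2^{\alpha|p|}P(x)$. For $P(v)>0$,

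$$
\begin{aligned}
\sum_{\text{marks }x\succeq v}\frac{P(x)}{P(v)}
&\le\sum_p\min\Big\{1,\ \frac{2\cdot2^{-\alpha|p|}\nu_p(v)}{\theta P(v)}\Big\}\\
&\le\sum_p2^{-|p|}\Big(\frac{2\nu_p(v)}{\theta P(v)}\Big)^{1/\alpha}
=O\bigg(\Big(\frac{M(v)}{\theta P(v)}\Big)^{1/\alpha}\bigg).
\end{aligned}
$$

The last step uses concavity and (1). On prefixes of $\omega$ this is at most $B_\theta/2$, where

$$B_\theta=C\,(2^D/\theta)^{1/\alpha}\tag{2}$$

for a suitable constant $C$.

Filter the marks as they appear. Keep a new mark at $x$ only if the kept family remains $B_\theta$-sparse. This requires checking only the prefixes of $x$. We use an approximate check that always passes when all their ratios are at most $B_\theta/2$. Then **the kept family is $B_\theta$-sparse and contains every mark on $\omega$**.

Now take $\theta=2^{-\alpha k}$, so that $B_\theta=O(2^{k+D/\alpha})$. A selected measure scores at least as well as $P$, so its shortest program marks a prefix of $\omega$. By Lemma 3, the paths with more than $2B_\theta(2d+1)$ kept marks form a simple open set of measure at most $2^{-2d}$.

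By Lemma 1, only $O(d\,2^{k+D/\alpha})$ measures are selected along $\omega$. Lemma 2 gives the first bound of Theorem 3. ∎

## A covering lemma produces a square root

At $\alpha=1$, conditioning a measure on an interval costs about as many description bits as it saves on the data. So a list of intervals of small total length supplies strong competitors.

The next lemma finds such a list online. Outside a small exceptional set, it covers a path after about $\sqrt{qB}$ marks, although the path may carry about $B$ marks in all. Its proof is a deterministic counterpart of Cairoli's maximal inequality for two-parameter martingales [7], the parameters being depth and enumeration time.

**Lemma 4.** Let $q$ be even. Consider a forest of intervals whose roots are equal parts of $[0,1)$, with every node cut into $q$ equal children. Marks arrive one at a time. They have total length at most $\Lambda$ and form a $B$-sparse family for Lebesgue measure, where $B\ge q$.

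Given $N\ge1$, we can enumerate sets of nodes $Z$ and $W$ such that:

- (a) $\sum_{J\in Z}|J|\le3\Lambda/q$;
- (b) $|\bigcup W|\le4\exp\big(-N/(6\sqrt{qB})\big)$;
- (c) if a node and its ancestors together carry at least $N+q$ marks, that node is contained in a member of $Z\cup W$.

*Proof.* We maintain a function $f$ on the nodes, initially zero, and a weight $w(J)$ for each $J\in W$.

When a mark arrives at $J$, let $A$ be the set of children of $J$ not yet chosen. Choose the child $C\in A$ for which the members of $W$ contained in $C$ have least total weight. Put $C$ into $Z$. Define a function on the children of $J$ by

$$\varphi=\frac{\mathbf 1_A}{\#A}-\mathbf 1_{\{C\}}.$$

For each child $J'$, add $\varphi(J')$ to $f$ at $J'$ and at all its descendants. After the $(q/2)$-th mark at $J$, put $J$ itself into $Z$ and ignore later marks at $J$.

After each update, go through the finitely many maximal nodes $J$ with $f(J)\ge N/q$. Add each new one to $W$. Its weight $w(J)$ is the length of the part of $J$ that $W$ did not cover before.

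**Proof of (a).** A mark at $J$ pays $|J|/q$ for its child and at most $2|J|/q$ toward $J$ itself.

**Proof of (c).** Suppose the node is contained in no member of $Z$. Then it carries fewer than $q/2$ marks. Every mark on a proper ancestor increases its $f$-value by at least $1/q$. So that value reaches $N/q$.

**Proof of (b).** Write $V=\bigcup W$. At all times,

$$\sum_{J\in W}w(J)f(J)\ge\frac Nq\,|V|.\tag{3}$$

Adding a node to $W$ preserves (3). An update of $f$ changes the left side by the average weight inside the children in $A$, minus the weight inside $C$. This is nonnegative by the choice of $C$.

Fix a finite time. Let $f^*(u)$ be the maximum of $f$ over the nodes containing $u$. The newly covered parts are disjoint, so (3) gives

$$\int_Vf^*\ge\frac Nq\,|V|.\tag{4}$$

Along a random path, $f$ is a martingale starting at zero. The functions $\varphi$ used at one node are orthogonal: each later one has sum zero and is supported where the earlier ones are constant. Each has mean square at most $1/q$. So at a node with $n$ marks, the martingale increment has variance at most $n/q$. The increment is at most $1$, because at most $q/2$ marks are used and always $\#A\ge q/2$.

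Put $\eta=\sqrt{q/(2B)}\le1$, and let $T(J)$ count the marks on proper ancestors of $J$. Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\eta f-T/(2B))$ is a supermartingale. The maximal inequality and Lemma 3 give

$$\big|\{\eta f^*>2t\}\big|\le e^{-t}+2e^{-t}.$$

Therefore $\int_0^1e^{\eta f^*/4}\le4$. By (4) and Jensen's inequality, $|V|\,e^{\eta N/(4q)}\le4$. This proves (b), since $4\sqrt2<6$. ∎

## Proof for $\alpha=1$: many winners create a better model

Say that $x\prec\omega$ has **level** $j$ if

$$2^j\le2^{-K(Q_x)}\,\frac{Q_x(x)}{P(x)}<2^{j+1}.$$

Comparison with $P$, together with (1), gives $-k\le j\le D+O(1)$. So there are $O(d)$ levels.

Fix $j$ and take the kept marks for $\theta=2^j$. Their total $P$-weight is at most $2^{1-j}$, and by (2) they are $B_\theta$-sparse with $B_\theta=O(2^d)$. Put

$$s=k+\lceil5\log d\rceil,\qquad q=2^s,\qquad B=q\,2^D,\qquad N=18\,d\,q\,2^{\lceil D/2\rceil}.$$

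**Claim.** If $x^*\prec\omega$ has level $j$, its prefixes carry fewer than $s(N+q)$ marks.

Every measure selected at level $j$ up to $x^*$ supplies one of these marks. So the claim allows only $O(d^7\,2^{k+D/2})$ selected measures per level. Summing over levels and applying Lemma 2 gives the second bound of Theorem 3. It remains to prove the claim.

### 1. Move the marks to intervals

Represent strings by closed intervals $I_x\subseteq[0,1]$ of length $P(x)$, with $I_{x0}$ and $I_{x1}$ dividing $I_x$. For an interval $J$, let $cJ$ be the closed concentric interval of length $c|J|$.

For each mark $x$, compute a power of two $\ell\le1$ with $P(x)\le\ell\le4P(x)$, and a rational $a$ with $I_x\subseteq[a,a+2\ell]$. Mark every half-open dyadic interval $J\subseteq[0,1)$ of length $\ell$ that meets $[a,a+2\ell]$. There are at most three. They cover the interior of $I_x$, and each satisfies $I_x\subseteq5J$.

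The new marks have total length at most $24\cdot2^{-j}$.

They are also $60B_\theta$-sparse. Indeed, a new mark inside $J$ comes from a string $x$ with $I_x\subseteq5J$. The minimal such strings have total $P$-weight at most $5|J|$, and moving a mark multiplies its weight by at most $12$. For large $d$ we have $60B_\theta\le B$.

Sort the dyadic intervals by their depth modulo $s$. This gives $s$ forests of arity $q$. Apply Lemma 4 to each, and let $Z,W$ be the unions of the resulting sets. Then

$$\sum_{J\in Z}|J|\le\frac{72\cdot2^{-j}}q,\qquad\Big|\bigcup W\Big|\le4s\,e^{-3d}.\tag{5}$$

Suppose the claim fails, and take an interior point $u$ of $I_{x^*}$. Each mark on a prefix of $x^*$ gives a marked interval that contains $u$ and has length at least $P(x^*)$. One forest contains at least $N+q$ of these marks. Applying (c) to the smallest of their intervals, we obtain

$$J\in Z\cup W\quad\text{with}\quad I_{x^*}\subseteq3J.$$

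### 2. Exclude both cases

Suppose $J\in W$. Let $E$ be the union of the cylinders $[x]$ such that $I_x$ lies in the interior of $5J'$ for some $J'\in W$. This is a simple open set containing $\omega$. Passing to maximal members of $W$ gives $P(E)\le5|\bigcup W|\le2^{-2d}$, contrary to Lemma 1.

Suppose $J\in Z$. Consider the computable measure

$$P_J(x)=\frac{|I_x\cap3J|}{|[0,1]\cap3J|}.$$

The set $Z$ is enumerated from a shortest program for $P$ and the integers $d,j,s$. These integers take $4\log d+O(1)$ bits. By (5) and the Kraft–Chaitin theorem,

$$2^{-K(P_J)}=\Omega\big(2^{-k}d^{-4}\cdot2^jq\,|J|\big)=\Omega\big(d\,2^j|J|\big).$$

Also $P_J(x^*)\ge P(x^*)/(3|J|)$. Hence $2^{-K(P_J)}P_J(x^*)/P(x^*)=\Omega(d\,2^j)$. For large $d$ this exceeds $2^{j+1}$, so $P_J$ beats the selected model.

This contradiction proves the claim and completes Theorem 3. ∎

## Lower bounds: adding programs to a machine

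We build the machine by playing against an enumeration of all programs, a standard method surveyed in [8].

Fix an optimal machine $U_0$ and call its programs **old**. From now on, $\nu_p$ and verification refer to old programs. We construct a prefix machine $U_1$, whose programs are **new**, and put

$$U(0^{c+1}p)=U_0(p),\qquad U(1p)=U_1(p)$$

for a large constant $c$. The machine $U$ is optimal.

Give a total program computing $Q$ the following **weight** at $x$:

$$2^{-\alpha(|p|+c)}Q(x)\ \text{ if it is old},\qquad2^{-\alpha|p|}Q(x)\ \text{ if it is new}.$$

MDL for $U$ selects the measure of a program of greatest weight.

## For $\alpha>1$, one sequence attains both exponents

We repeatedly suspend some of our algorithms. A competitor that keeps answering misses their next bet. A competitor that waits for them is not total if they never resume. An entropy count shows that there are too few competitors to handle every choice.

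### The construction

Run a separate construction for each old program $r$ with $U_0(r)=n$ and $m=2^{n-|r|}\ge512$. It produces algorithms $Q_1,\dots,Q_m$ and $P_1,\dots,P_m$, some possibly partial, and a reference measure $\pi$.

The $m$ extensions of $r$ of length $n$ are the new programs for the $Q_a$. All our measures begin by printing $r$, so different constructions do not compete.

Put $t=m/128$, and fix an integer $b$ with $\alpha n\le b\le\alpha n+2$. Find by search sets $S_\tau\subseteq\{1,\dots,m\}$, for $\tau\in\{0,1\}^t$, such that

$$|S_\tau\setminus S_\sigma|\ge m/8\qquad(\tau\ne\sigma).$$

They exist: by Hoeffding's inequality, independent uniform subsets fail with probability at most $2^{2t}e^{-m/32}<1$.

After $r$, all our measures print $t$ fair bits. The extensions of $r\sigma$ form **branch** $\sigma$. We treat the branches in turn, one per round.

Round $\sigma$ fixes a length $\ell\ge|r|+t$, and a word $z(u)$ of length $b$ for each string $u$ of length $\ell$ in its branch. On this branch all our measures print fair bits up to length $\ell$. After $u$ they continue as follows.

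- The measure $\pi$, and each $P_a$ with $a\in S_\sigma$, prints $z(u)$ and then fair bits.
- Each $Q_a$ with $a\in S_\sigma$ prints $z(u)$ with probability $1-a/(2m)$. It then prints fair bits until $a-1$ ones have appeared, and zeros afterwards. With the remaining probability it prints a different word of length $b$, followed by zeros.
- For $a\notin S_\sigma$, both $P_a$ and $Q_a$ print fair bits.

A **witness** of this round is a string $x=u\,z(u)\,v$ with $|v|=4m$. It is **discarded** if $v$ has fewer than $m$ ones, or if $M(y)>8\pi(y)$ for some $y\preceq x$. An old program $p$ **covers** $x$ if

$$2^{-\alpha(|p|+c)}\nu_p(y)>2^{-\alpha n}\pi(y)/4\quad\text{for some }y\text{ with }uz(u)\preceq y\preceq x.$$

Both events are enumerable. Round $\sigma$ runs as follows.

1. Take $\ell$ beyond every length at which our algorithms have answered. Suspend $P_a$ and $Q_a$ for $a\in S_\sigma$. Let the others answer on longer and longer strings, using fair bits on unfinished branches.
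2. Call an old program $p$ **ready** when its accepted answers provide rationals $\bar\nu_p(w)$ with $\nu_p(w)\le\bar\nu_p(w)\le\nu_p(w)+\lambda(w)$ for all $w$ of length $\ell+b$. Every total program eventually becomes ready.
3. Wait until every witness of every earlier round is discarded or is covered by a ready program. Let $F_\sigma$ be the finite set of ready programs used.
4. Choose $z(u)$ to minimize $\sum_{p\in F_\sigma}2^{-|p|}\bar\nu_p(uz)$ over $|z|=b$.

The resulting definitions agree with all answers already given.

### Some round waits forever

Let $n$ be large and let $r$ be a shortest old program for $n$. Then $m=\Omega(2^n/n^2)$.

Suppose that all rounds end. Draw a witness $x$ according to $\pi$. Its branch $\tau$ is uniform. Let $\Gamma(x)$ be the set of old programs that cover $x$. Summing over the minimal strings $y$ in the definition of covering gives

$$\Pr\big[u\prec x,\ p\in\Gamma(x)\big]\le4\cdot2^{\alpha(n-c-|p|)}\,\nu_p(uz(u)).\tag{6}$$

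For $u$ in branch $\sigma$, the choice of $z(u)$ gives

$$\sum_{p\in F_\sigma}2^{-|p|}\nu_p(uz(u))\le2^{-b}\sum_p2^{-|p|}\big(\nu_p(u)+\lambda(u)\big).$$

The strings $u$ of all rounds form an antichain. Hence

$$\Pr[\Gamma(x)\cap F_\tau\ne\varnothing]\le8\cdot2^{\alpha(n-c)-b}\le1/8$$

for $c\ge6$. Each reason for discarding has probability at most $1/8$. So with probability at least $1/2$, the witness is not discarded and $\Gamma(x)\cap F_\tau=\varnothing$. Call such witnesses good.

Let $x,x'$ be good witnesses from rounds $\tau,\sigma$, with $\tau$ earlier. Then $\Gamma(x)$ meets $F_\sigma$ by step 3, while $\Gamma(x')$ does not. Thus $\Gamma$ determines the branch of a good witness. By Fano's inequality,

$$H(\Gamma)\ge t/2-1\ge m/512.\tag{7}$$

On the other hand, $H(\Gamma)$ is at most the sum of the entropies of the events $p\in\Gamma$. Write $|p|=n-c+i$. By (6), this event has probability at most $4\cdot2^{-\alpha i}$. The binary entropy of a probability $\varepsilon$ is $O(\varepsilon^{(\alpha+1)/(2\alpha)})$. So the event has entropy $O(\min\{1,2^{-i(\alpha+1)/2}\})$.

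Let $K_0$ denote complexity for $U_0$. By the coding theorem there are $O(2^{j-K_0(j)})$ old programs of length $j$. Also $K_0(j)\ge|r|-2\log(|j-n|+1)-O(1)$. Therefore

$$H(\Gamma)\le O(m\,2^{-c})\sum_{i\in\mathbb Z}2^i(|i|+c+1)^2\min\{1,2^{-i(\alpha+1)/2}\}=O(c^22^{-c}m).$$

The series converges because $\alpha>1$, and the constants do not depend on $c$. For large $c$ this contradicts (7).

### The sequence

Some round $\sigma$ therefore waits forever for a witness $x=uz(u)v$ of an earlier round $\tau$. This witness is never discarded, and no total old program covers it. For $a\notin S_\sigma$, the algorithms $P_a$ and $Q_a$ are total.

Extend $x$ to $\omega$ by always choosing a child with the smaller value of $M$. Then $M\le8\pi$ along $\omega$.

For $a\in S_\tau\setminus S_\sigma$, let $y_a$ be the shortest prefix of $x$ that extends $uz(u)$ and has $a-1$ ones after it. At $y_a$, in units of $2^{-\alpha n}\pi(y_a)$, the weights of total programs are:

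| Program | Weight |
|---|---|
| $Q_a$ | $1-a/(2m)\ge1/2$ |
| $Q_{a'}$ with $a'\in S_\tau$, $a'<a$ | $0$ |
| $Q_{a'}$ with $a'\in S_\tau$, $a'>a$ | $1-a'/(2m)$ |
| $Q_{a'}$ with $a'\notin S_\tau$ | $2^{-b}$ |
| any old program | at most $1/4$ |

So MDL selects $Q_a$ and forecasts $0$. As in the finite example of [3], the models fail one at a time.

Take $P=P_{a_0}$ for any $a_0\in S_\tau\setminus S_\sigma$. Then $K(P)\le n+O(1)$, and $P=\pi\le2^{|r|+b}\lambda$ along $\omega$. Thus

$$D(\omega\mid P)\le3,\qquad D(\omega\mid\lambda)\le\alpha n+O(\log n).$$

Both sources give the next bit probability $1/2$ at every $y_a$. For each of them, the error is at least $m/32$. This proves Theorem 4 for $\alpha>1$. ∎

## For $\alpha=1$, the exponent $D/2$ is attained

At $\alpha=1$, all new programs compute point masses. To **post** $y$ at price $2^{-l}$ means to request a new program of length $l$ for the point mass at $y000\ldots$

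We use two constructions for each large $n$. Each works above its own string $\rho$ of length $O(\log n)$, and these strings are pairwise incomparable. Each of the two families spends at most $1/2$ in total, so the Kraft–Chaitin theorem supplies $U_1$. Take $c=8$.

If every total old program has weight less than the price at a posted string, MDL selects a point mass there. If the source tosses a fair coin at that string, the error is $1/4$.

The first construction works from fine scales to coarse ones. The same idea appears in Gács's separation of monotone from a priori complexity [9] and in Meyerson's lower bound for parking permits [10].

### The construction

Put $N=2^n$, with $n\ge6$. In this section we omit the initial $\rho$ from strings. Posting $y$ means posting $\rho y$ at price $\lambda(y)$.

Let each old program $p$ mark strings $y$ by comparing $Q(\rho y)$ with $2^{|p|+c}\lambda(y)$. The sum $\mu$ of $\lambda(y)$ over marked strings satisfies

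$$\mu\le2^{1-c}\sum_p2^{-|p|}\nu_p(\rho).\tag{8}$$

Call $y$ **rejected** if $M(\rho v)>128N^2\lambda(v)$ for some $v\preceq y$. We maintain a union $A$ of cylinders of rejected strings, initially empty. Thus

$$\lambda(A)\le M(\rho)/(128N^2).\tag{9}$$

The **density** of $v$ is $\lambda(A\cap[v])/\lambda(v)$.

Set $g=n+1$, $h_N=0$ and $h_i=4(h_{i+1}+g)$. The procedure $\mathrm{Visit}(y,i)$ first posts $y$.

If $i=N$, it waits until $y$ is rejected, adds $[y]$ to $A$, and returns.

If $i<N$, it makes passes $t=3,2,1,0$. In pass $t$, put $\ell_t=|y|+t(h_{i+1}+g)+g$. The **blocks** of this pass are the extensions of $y$ of length $\ell_t-g$.

1. Go through the extensions $z$ of $y$ of length $\ell_t$. Call $\mathrm{Visit}(z,i+1)$ if $z$ has no marked prefix and its block currently has density less than $(i-\frac12)/N$.
2. At the end of the pass, return if the marked strings $z\succ y$ with $|z|\le\ell_t$ have total measure at least $\lambda(y)/4$.

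The procedure also returns after its last pass. A running call is **aborted** as soon as a prefix of its argument is marked.

The outer loop runs $\mathrm{Visit}(y,1)$ for each $y$ of length $n$ in turn, skipping those with a marked prefix.

### Densities stay small

All strings posted during $\mathrm{Visit}(y,i)$ extend $y$ and have length at most $|y|+h_i$.

We claim that when this call starts, every extension of $y$ of length $|y|+h_i$ has density at most $(i-1)/N$. By averaging, so does every shorter extension.

The claim is clear for $i=1$. Suppose it holds for a call with $i<N$. We show that at the start of pass $t$, the extensions of length $\ell_t+h_{i+1}$ have density at most $i/N$.

For $t=3$ this follows from the claim. If it holds for pass $t$, the blocks of that pass start with density at most $i/N$. A subcall raises the density of its block by at most $2^{-g}=1/(2N)$, and is made only when that density is below $(i-\frac12)/N$. So the blocks end with density at most $i/N$. This is the required statement for the next pass.

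Subcalls in one pass work in disjoint cylinders, so each of them satisfies the claim.

### The total price is small

At any moment, let $X$ be the sum of $\lambda(y)$ over the calls made so far. Divide the calls into five groups.

1. **Running calls.** Their arguments form a chain, so they contribute at most $2^{1-n}$.

2. **Aborted calls.** A marked string $z$ aborts at most one chain of extensions of $z$. These calls contribute at most $2\mu$.

3. **Calls that returned in step 2.** Charge each to the marked strings that caused its return. No string is charged twice, for two reasons. A call returning in pass $t$ charges lengths at most $\ell_t$, while its descendants charge greater lengths. Two calls of which neither descends from the other work in disjoint cylinders, or in the disjoint length ranges $(\ell_t,\ell_t+h_{i+1}]$ of different passes of a common ancestor. So this group contributes at most $4\mu$.

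4. **Other returned calls during which $\lambda(A)$ grew by at least $\lambda(y)/(8N)$.** At most $N$ calls run at once, so these contribute at most $8N^2\lambda(A)$. By the density claim, this group contains every returned call with $i=N$.

5. **The remaining calls.** Each made four passes. A block that reaches density $(i-\frac12)/N$ has gained at least $1/(2N)$ during the call. So in each pass such blocks fill less than a quarter of $[y]$. Strings skipped because of marks also fill less than a quarter. The direct subcalls of the four passes therefore have total measure at least $2\lambda(y)$. This group contributes at most $X/2$.

Hence

$$X\le2^{2-n}+12\mu+16N^2\lambda(A).$$

By (8) and (9), each of these three terms sums to at most $1/8$ over all $n\ge6$. The price budget is respected.

### The sequence

If the outer loop ended, every string of length $n$ would be posted or have a marked prefix. That would give $X+\mu\ge1$, which is false. Only finitely many calls are possible, so some call with $i=N$ waits forever.

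The running calls have arguments $y_1\prec\dots\prec y_N$. None of them ever gets a marked prefix. So every total old program has weight less than $\lambda(y_i)$ at $\rho y_i$, and MDL selects a point mass at all these $N$ strings.

The string $y_N$ is never rejected. Extend $\rho y_N$ to $\omega$ by always choosing a child with the smaller value of $M$. Then

$$D(\omega\mid\lambda)\le2n+|\rho|+7,\qquad L_1(\omega,\lambda)\ge2^n/4 .$$

This proves part 2 of Theorem 4 for $\alpha=1$. ∎

## For $\alpha=1$, the exponent $k$ is attained

We now keep $m=2^n$ possible sources $P_1,\dots,P_m$. Whenever a competitor appears, we give up one source and steer the others away from the competitor. Put $N=\lfloor m/(8n^2)\rfloor$.

### The construction

We maintain finitely many strings of a common length, called **threads**, with masses summing to $1$. Let $R(v)$ be the total mass of the threads extending $v$. Each thread is open or closed and has a set of **live** sources. Initially the only thread is $\rho$. It is open, and all sources are live on it.

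When the common length grows, a thread is either split into two children of equal mass or continued by a specified word. The default continuation is zeros. Continuations inherit the status and history of the thread.

A source follows these rules on the threads where it stays live, and prints zeros everywhere else. Thus $P_i=R$ on all prefixes of a thread where $i$ is live.

A string $y$ is posted at price $R(y)/m$. For every posted $y$ and every old program $p$, we compare $Q(y)$ with $2^{|p|+c}R(y)/m$, once and for all.

We keep a stack $y_1\prec y_2\prec\cdots$ of posted strings and repeat the following steps.

1. Pop the top of the stack as long as no open thread extends it. Halt if no open threads remain.
2. Choose an open thread $x$ extending the top, or any open thread if the stack is empty. Post $x$ and push it. If the stack has fewer than $N$ entries, split $x$ and go to step 1.
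3. Now $x=y_N$. Choose a source $i$ live on $x$. Let it alone keep answering, printing zeros everywhere, until one of two events is seen.

   **(a)** $M(v)>2R(v)$ for some $v\preceq x$. Then close $x$.

   **(b)** Some old program $p$ is high at some $y_j$ and low at $y_1,\dots,y_{j-1}$. In addition, for each open thread $x'\succeq y_j$ there is a word $z(x')$ for which
   $$Q(x'z(x'))<2^{-Nm}/(2m)$$
   is verified for $p$. Then **reset** each such thread: continue it by $z(x')$, remove $i$ from its live sources, and close it if this is its $m$-th reset. Remove $y_j,\dots,y_N$ from the stack.

   After either event, pad all threads with zeros to a greater common length, beyond all answers of $P_i$. Go to step 1.

An open thread has had fewer than $m$ resets, so it has a live source.

A posted string stays on the stack while some open thread extending it has not been reset since the posting. So each thread is split at most $N$ times between resets, and at most $Nm$ times in all. Thus all masses are at least $2^{-Nm}$. Each iteration splits, resets or closes a thread, so there are only finitely many iterations.

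### Resets have small total mass

The strings $y_j$ used in (b) with one program $p$ form an antichain. To see this, suppose $y$ is used first and $y'$ later. They differ, since $y$ leaves the stack for good.

- If $y'\prec y$, then $y'$ was on the stack when $y$ was used. So $p$ is low at $y'$.
- If $y'\succ y$, then $y'$ was posted after the reset and extends some $x'z(x')$. So $\nu_p(y')<R(y')/(2m)$, and $p$ cannot be high at $y'$.

Let $\mu$ be the sum of $R(y_j)$ over all events (b). It follows that

$$\mu\le2^{1-c}\,m\sum_p2^{-|p|}\nu_p(\rho).$$

Masses at least halve along the stack. So the strings removed in (b) have total mass at most $2\mu$.

The other posted strings at any one stack height form an antichain. Indeed, later strings are longer, and nothing is posted above a string popped in step 1. Their total mass is therefore at most $N$.

The total price is at most $(N+2\mu)/m$. Summed over $n$, this is at most $\sum_n1/(8n^2)+2^{2-c}<1/2$.

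### The sequence

Threads closed in (a) have total mass at most $1/2$. Threads closed after $m$ resets have total mass at most $\mu/m\le2^{1-c}$. So the construction never halts, and some execution of step 3 waits forever.

Its source $P=P_i$ is then a computable measure, with $K(P)\le n+O(\log n)$. Put $\omega=x000\ldots$ Since (a) never occurs, $M\le2P$ along $\omega$. Thus $D(\omega\mid P)\le1$.

Every total old program is low at all of $y_1,\dots,y_N$. Otherwise, consider the first entry where it is high. The words required in (b) exist, since for every length some word $z$ has $Q(x'z)\le2^{-|z|}$. So (b) would occur.

Hence MDL selects point masses at $y_1,\dots,y_{N-1}$, where $P$ tosses a fair coin. We get $L_1(\omega,P)\ge(N-1)/4$. This completes Theorem 4. ∎

## With constant slack, the machine does not matter

Theorem 4 concerns exact minimization on a suitable machine. Following [4], allow MDL to select any model whose score is within a fixed $\kappa$ bits of the minimum.

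Theorem 3 remains true for these rules. Multiply $r$ by $2^\kappa$ in Lemma 2, and use $\theta=2^{-\alpha k-\kappa}$ for $\alpha>1$. For $\alpha=1$, the levels extend down to $-k-\lceil\kappa\rceil$, and $P_J$ still beats the selected model by a factor $\Omega(d)>2^\kappa$.

Exact MDL on one optimal machine is such a rule on any other, for large enough $\kappa$. So **on every optimal machine**, the exponents $1$ and $\beta$ are optimal for the rules with sufficiently large constant slack.

## Effectively listed classes separate $\alpha=1$ from $\alpha>1$

Let $\mathcal A:e\mapsto P_e$ be a uniformly computable family of measures containing $\lambda$. Suppose that an index of the point mass at $y000\ldots$ can be computed from $y$. Run MDL over $\mathcal A$ with the complexity $K_{\mathcal A}(Q)=\min\{K(e):P_e=Q\}$.

**Theorem 5.** There is an optimal machine on which, for all large $n$, some $\omega$ satisfies

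$$D(\omega\mid\lambda)\le2n+O(\log n),\qquad L_1(\omega,\lambda)\ge2^n/4 .$$

*Proof.* Use the construction for the exponent $D/2$. Read an old program $p$ as the measure $P_{U_0(p)}$, and let new programs output $\mathcal A$-indices of the posted point masses. Nothing else changes. ∎

Suppose in addition that the probabilities in $\mathcal A$ are exactly computable rationals, and that indices of finite rational mixtures can be computed. Milovanov's Theorems 7 and 8 in [1] then give, with $k=K_{\mathcal A}(P)$,

$$L_\alpha=O\big((k+D)^2\big)\quad(\alpha>1),\qquad\mathbb E_PL_1=O(k^2\log^3k).$$

On the sequences of Theorem 5, every fixed $\alpha>1$ therefore has error $O(n^2)$, while $\alpha=1$ has error at least $2^n/4$. In these classes the stronger penalty gives an exponential advantage that the expected error does not reveal.

## Open questions

1. **Exact minimization on other machines.** Theorem 4 constructs one machine for each $\alpha$. Is there an optimal machine on which exact MDL has error polynomial in $k+D$?

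2. **Both parameters large.** The two coefficients in $k+\beta D$ are optimal separately. Is $2^{k+\beta D}$ attained, up to a polynomial factor, when $k$ and $D$ are comparable?
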